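\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Minimax rates for statistical estimation of smooth unbalanced transport potentials.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how accurately a smooth potential of quadratic unbalanced optimal transport (UOT) can be estimated from $n$ samples of two probability measures on the unit cube of $\R^d$, with no assumption on their densities. We consider the Kullback-Leibler penalty and similar smooth penalties, and strongly convex potentials of H\"older smoothness $s\geq 3$. The minimax squared $L^2$ risk is of order $n^{-2s/(2s+d)}$ if $d\leq 2s(s-1)$ and, up to logarithmic factors, of order $n^{-2(s-1)/d}$ otherwise. The transition is therefore not at $d=2s$, where the known bounds for the empirical semi-dual change regime. It is caused by homogenization: the potential depends at large scales on details of the measures that are too fine to be sampled. The upper bound extends to general classes of strongly convex potentials with Lipschitz Hessian and polynomial metric entropy. Our estimator comes from a minimax theorem, and we do not give an algorithm.
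\end{abstract}

\section{Introduction}
Optimal transport (OT) matches two probability measures $\mu$ and $\nu$ at the lowest cost. For the quadratic cost, the matching is described by the gradient of a convex \textit{potential} \citep{brenier}. Unbalanced optimal transport (UOT) also allows mass to be created or discarded, at a price given by an entropy \citep{liero,chizat}. The values of the potential then acquire a meaning of their own. While its gradient says where a point is sent, its value says how much of the mass at this point takes part in the transport, and hence which points are treated as outliers.

The statistical study of UOT potentials was started by \citet{vv22,vv23}. They observed that the entropy makes the semi-dual objective strongly convex in $L^2(\mu)$, without a Poincar\'e inequality or a lower bound on the densities. When the potential lies in a class $C$ of metric entropy $t^{-\alpha}$ at scale $t$, they bound the squared error of the empirical semi-dual minimizer by $n^{-2/(2+\alpha)}$ if $\alpha<2$. For $\alpha>2$, localization fails and the bound becomes $n^{-1/\alpha}$, that is $n^{-s/d}$ for $s$-smooth potentials. The same two regimes appear in balanced OT under a Poincar\'e inequality \citep{divol}, and they are typical of empirical risk minimizers \citep{birge}. For densities bounded above and below and $d\geq3$, the minimax rate for the balanced \textit{map} is $n^{-2(s-1)/(2s-4+d)}$, up to logarithms \citep{hutter}. For smooth positive densities, \citet{ponnoprat} established this rate for the UOT map and for a growth map, both of which involve the gradient of the potential. The potential itself can be easier to estimate, as \citet{gms} showed in balanced OT with a known and smooth source. To our knowledge, the optimal rate for the potential in the model of Vacher and Vialard, where both measures are unknown and only the potential is constrained, has remained open.

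In this note, we find this rate for strongly convex potentials of smoothness $s\geq3$ and for smooth entropies such as Kullback-Leibler. In squared $L^2(\mu)$ norm it is
\begin{equation}\label{eq:rate}
n^{-\frac{2s}{2s+d}}+n^{-\frac{2(s-1)}{d}}\,,
\end{equation}
up to a logarithmic factor on the second term (Theorem \ref{thm:minimax}). The localized rate of Vacher and Vialard is thus optimal. It remains attainable up to $d=2s(s-1)$, far beyond the range $d<2s$ where they obtained it, and no further. The upper bound is a special case of Theorem \ref{thm:upper}: for strongly convex potentials with Lipschitz Hessian, if the entropy exponent is $\alpha$ for the potentials and $\gamma$ for their gradients, the rate $n^{-2/(2+\alpha)}+n^{-2/\gamma}$ can be achieved. This is polynomially faster than $n^{-1/\alpha}$ for every $\alpha>2$. Unlike the bounds of Vacher and Vialard, ours do not cover the squared $L^2$ error of the gradient.

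The second term of \eqref{eq:rate} can be understood by linearizing around the identity map. A perturbation $f$ of the potential solves an equation of the form $-\operatorname{div}(\mu\nabla f)+\kappa\mu f=\nu-\mu$, in which $\mu$ acts as a conductivity. Oscillations of $\mu$ below the scale $h=n^{-1/d}$ change the effective conductivity, yet they can be hidden from the samples. A potential of amplitude $\eta$ responds to them by oscillations of amplitude $\eta h$, which is compatible with smoothness $s$ up to $\eta=h^{s-1}$.

For the upper bound we do not minimize the empirical semi-dual. We bound the Bayes risk for every prior, by testing the optimality conditions of two independent posterior draws against a common function. Several tools are borrowed: the chain rule for information with averaged posteriors \citep{yang}, the chaining of mutual information \citep{asadi}, the comparison of posterior draws \citep{russo} and its combination with a minimax theorem \citep{bubeck}. The new ingredient is a stability estimate in which the fine scales of the potentials, which cannot be estimated, do no harm. The lower bound combines one-dimensional homogenization \citep{blp} with moment matching \citep{lepski}, a method used for transport costs by \citet{nwr}.

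\paragraph{Assumptions and notations} The measures $\mu,\nu$ are Borel probability measures on $\Omega=[0,1]^d$. We observe independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. We write $\langle f,\mu\rangle=\int f\ud\mu$ and $q(x)=\frac12\|x\|^2$, and $z^*$ is the Legendre transform of $z$ on $\R^d$. For $t=k+\beta$ with $k\in\mathbb N$ and $0<\beta\leq1$, the H\"older norm $\|f\|_{\mathcal H^t}$ is the sum of the sup norms on $\R^d$ of the derivatives of order at most $k$ and of the $\beta$-H\"older constants of those of order $k$. The constants $c,c'>0$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, on the entropy function and on the parameters of the class of potentials. They never depend on $n$, $\mu$, $\nu$ or on a prior.

\section{Unbalanced Optimal Transport}
This section recalls the semi-dual problem and proves the deterministic estimate behind our upper bound. Let $\varphi:\R_+\to[0,+\infty]$ be convex and lower semicontinuous with $\varphi(1)=0$, and let $D_\varphi$ be its Csisz\'ar divergence. The UOT problem is to minimize
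\[
\int q(x-y)\ud\Gamma(x,y)+D_\varphi(\Gamma_0,\mu)+D_\varphi(\Gamma_1,\nu)
\]
over nonnegative measures $\Gamma$ with marginals $\Gamma_0,\Gamma_1$. As in \citet{vv22}, we work with its semi-dual form.

\begin{definition}[UOT potential]
A UOT potential between $\mu$ and $\nu$ is a convex minimizer of
$J(z)=\langle\varphi^*(z-q),\mu\rangle+\langle\varphi^*(z^*-q),\nu\rangle$.
\end{definition}

\begin{assumption}\label{as:phi}
The conjugate $\varphi^*$ is finite and infinitely differentiable on $\R$, and $\psi\coloneqq(\varphi^*)'$ satisfies $\psi>0$ and $\psi'>0$.
\end{assumption}

This assumption is in force everywhere except in Corollary \ref{cor:balanced}. Note that $\psi(0)=1$. Positive multiples of the Kullback-Leibler divergence are covered, with $\psi$ an exponential. We write
\[
a_z=\psi(z-q)\,,\qquad b_z=\psi(z^*-q)\,.
\]

\begin{definition}[Smooth potentials]
Fix $0<\lambda<1$ and $M>0$. For $s\geq3$, $\Z_s$ is the set of twice differentiable $z:\R^d\to\R$ such that
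\[
\nabla^2z\succeq\lambda\,\mathrm{Id}\,,\qquad |z(0)|+\|\nabla z(0)\|+\|\nabla^2z-\mathrm{Id}\|_{\mathcal H^{s-2}}\leq M\,.
\]
\end{definition}

The elements of $\Z_3$ have a bounded and Lipschitz Hessian, and $\Z_s\subset\Z_3$ after enlarging $M$. The set $\Z_3$ is convex, and it is compact for the locally uniform convergence of derivatives up to order two. We fix closed balls $B\subset B'$, depending only on $(d,\lambda,M)$, such that for all $z,\tilde z\in\Z_3$,
\[
\Omega\cup\nabla z^*(\Omega)\subset B\,,\qquad \nabla\tilde z^*(\nabla z(B))\subset B'\,.
\]

\begin{lemma}\label{lem:basic}
The following holds uniformly over $z,\tilde z\in\Z_3$.
\begin{enumerate}
\item[(i)] The maps $\nabla z$ and $\nabla z^*$ are Lipschitz and inverse to each other, $\nabla^2z^*$ is Lipschitz, and $z(x)+z^*(y)-x\cdot y\asymp\|y-\nabla z(x)\|^2$.
\item[(ii)] If $x=\nabla z^*(y)$ and $\tilde x=\nabla\tilde z^*(y)$, then $|z^*(y)-\tilde z^*(y)|\leq\max_{\{x,\tilde x\}}|z-\tilde z|$ and $\lambda\|x-\tilde x\|\leq\|\nabla z(x)-\nabla\tilde z(x)\|$.
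\item[(iii)] If $0<\delta\leq1$ and $|z-\tilde z|\leq2\delta$ on $B'$, then $\|\nabla(z-\tilde z)\|\lesssim\delta^{2/3}$ and $\|\nabla^2(z-\tilde z)\|\lesssim\delta^{1/3}$ on $B'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Point (i) follows from $\nabla^2z^*=(\nabla^2z)^{-1}\circ\nabla z^*$ and from Taylor's formula for $z^*$ at $\nabla z(x)$. For (ii), insert $\tilde x$ and $x$ in the suprema defining $z^*(y)$ and $\tilde z^*(y)$, and use $\nabla\tilde z(\tilde x)=\nabla z(x)$ together with strong convexity. For (iii), each $x\in B'$ belongs to a ball of radius $\asymp\delta^{1/3}$ contained in $B'$. On this ball, the second order Taylor polynomial of $z-\tilde z$ at $x$ is $O(\delta)$, which bounds its coefficients.
\end{proof}

The next characterization is classical.

\begin{proposition}\label{prop:opt}
A function $z\in\Z_3$ is a UOT potential between $\mu$ and $\nu$ if and only if
\begin{equation}\label{eq:opt}
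(\nabla z)_\#(a_z\mu)=b_z\nu\,.
\end{equation}
\end{proposition}
\begin{proof}
If \eqref{eq:opt} holds, the convexity of $\varphi^*$ gives, for every competitor $\tilde z$,
\[
J(\tilde z)-J(z)\geq\int\big[\tilde z(x)+\tilde z^*(\nabla z(x))-x\cdot\nabla z(x)\big]a_z(x)\ud\mu(x)\geq0\,.
\]
Conversely, differentiate $J(z+tf)$ at $t=0$ for smooth compactly supported $f$, using $\partial_t(z+tf)^*|_{t=0}=-f\circ\nabla z^*$.
\end{proof}

The usual way to compare two potentials $z_1,z_2$ amounts to testing \eqref{eq:opt} against $z_2^*-z_1^*$. This function is as complex as the potentials, which leads to the rate $n^{-1/\alpha}$. We would rather test against $m_2^*-m_1^*$, where $m_i$ is a coarse version of $z_i$. However, the fine parts $\nabla(z_i-m_i)$ then create a quadratic error of unknown sign. We shift the argument of the test function so that this error becomes a square.

Let $0<\delta\leq1$ and let $z_1,z_2,m_1,m_2\in\Z_3$ satisfy $|z_i-m_i|\leq2\delta$ on $B'$. The coarse quantities are
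\[
u=m_1-m_2\,,\qquad G=m_2^*-m_1^*\,,\qquad A=(\nabla^2G)\circ\nabla m_1\,,
\]
and the fine ones are
\[
\zeta_i=\nabla(z_i-m_i)\,,\qquad\omega=\zeta_1-\zeta_2\,,\qquad V=A\omega-\tfrac12(\zeta_1+\zeta_2)\,.
\]
We define the shift $S$, the test function $\Phi$ and its pullbacks $F_i$ by
\[
S(y)=y+V(\nabla m_1^*(y))\,,\qquad\Phi=(G\circ S)\,b_{m_2}\,,\qquad F_i=a_{z_i}\,\Big(\frac{\Phi}{b_{z_i}}\Big)\circ\nabla z_i\,.
\]
If $z_i$ is a UOT potential between $\mu_i$ and $\nu_i$, then \eqref{eq:opt} gives
\begin{equation}\label{eq:tested}
\langle F_i,\mu_i\rangle=\langle\Phi,\nu_i\rangle\,.
\end{equation}
The discrepancy between the potentials is measured by the function
\[
N=|u|+\|\nabla u\|+\|A\omega\|\,,
\]
which is bounded and Lipschitz on $B$.

\begin{proposition}[Stability estimate]\label{prop:stab}
Let $x\in B$ and $w_i=S(\nabla z_i(x))$. Then
\begin{equation}\label{eq:size}
|G(w_i)|+\|\nabla G(w_i)\|\lesssim N(x)+\delta\,.
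\end{equation}
Moreover, there is a bounded vector field $L$, depending only on $m_1$ and $m_2$, such that on $B$
\begin{equation}\label{eq:stab}
F_1-F_2\geq cN^2+L\cdot\omega-c'\mathcal E\,,\qquad\mathcal E\coloneqq\delta^{1/3}N^2+\delta N+\delta^2\,.
\end{equation}
\end{proposition}
\begin{proof}
Functions without an argument are evaluated at $x$. Let $y_i=\nabla m_i(x)$, so that $y_1-y_2=\nabla u$ and $\nabla m_i^*(y_i)=x$. Since $m_i^*(y_i)=x\cdot y_i-m_i(x)$, Lemma \ref{lem:basic}(i) gives
\begin{equation}\label{eq:G}
G(y_1)=u+\Delta_1\,,\qquad G(y_2)=u-\Delta_2\,,\qquad\Delta_i\asymp\|\nabla u\|^2\,,
\end{equation}
as well as $\nabla G(y_i)=O(N)$ and $\nabla^2G(y_i)=A+O(N)$.

\paragraph{Expansion of the test function} By Lemma \ref{lem:basic}(iii), the fields $\zeta_i$, $\omega$ and $V$ are $O(\delta^{2/3})$ on $B'$, with Lipschitz constants $O(\delta^{1/3})$. The point $\nabla m_1^*(\nabla z_i(x))\in B'$ is at distance $O(N+\delta^{2/3})$ from $x$. As $\nabla z_i(x)=y_i+\zeta_i$, we get
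\[
w_i=y_i+e_i+O(\delta^{1/3}N+\delta)\,,\qquad e_1=A\omega+\tfrac12\omega\,,\quad e_2=A\omega-\tfrac12\omega\,.
\]
We have $\|e_i\|\lesssim\delta^{2/3}$ and $\|Ae_i\|\lesssim\|A\omega\|\leq N$. Hence $\nabla G(y_i+e_i)=O(N+\delta^{4/3})$, and $\nabla G=O(N+\delta)$ on the segment from $y_i+e_i$ to $w_i$. Since $\|e_i\|^3\lesssim\delta^2$, Taylor's formula yields
\[
G(w_i)=G(y_i)+Q_i+O(\mathcal E)\,,\qquad Q_i\coloneqq\nabla G(y_i)\cdot e_i+\tfrac12e_i\cdot Ae_i=O(\delta^{2/3}N)\,.
\]
This proves \eqref{eq:size}. As $A$ is symmetric, the quadratic parts of $Q_1$ and $Q_2$ differ by $\frac12(e_1-e_2)\cdot A(e_1+e_2)=\|A\omega\|^2$. Therefore
\begin{equation}\label{eq:Q}
Q_1-Q_2=\|A\omega\|^2+L_0\cdot\omega\,,
\end{equation}
where $L_0$ depends only on $m_1$, $m_2$ and $x$.

\paragraph{Expansion of the weights} Write $F_i=G(w_i)W_i$ with $W_i=a_{z_i}\,(b_{m_2}/b_{z_i})\circ\nabla z_i$. Set $a_i=a_{m_i}(x)$ and $k=b_{m_2}/b_{m_1}$. By Lemma \ref{lem:basic}(ii), $z_i^*-m_i^*=O(\delta)$ at $\nabla z_i(x)$, so
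\[
W_1=a_1k(y_1+\zeta_1)+O(\delta)\,,\qquad W_2=a_2+O(\delta)\,.
\]
On bounded sets, $k$ has a bounded Hessian and $|k-1|+\|\nabla k\|\lesssim|G|+\|\nabla G\|$. It follows that $W_1=a_1k(y_1)+O(\delta^{2/3}N+\delta)$ and that $a_1k(y_1)=a_2+O(N)$.

\paragraph{Final lower bound} Multiplying the expansions gives
\[
F_1-F_2=a_1k(y_1)G(y_1)-a_2G(y_2)+a_2(Q_1-Q_2)+O(\mathcal E)\,.
\]
By \eqref{eq:G}, the first two terms add up to
\begin{equation}\label{eq:coercive}
a_1(k(y_1)-1)G(y_1)+(a_1-a_2)u+a_1\Delta_1+a_2\Delta_2\,.
\end{equation}
Since $\psi$ is increasing, $k-1$ has the sign of $G$. Since $\psi$ and $\psi'$ are bounded below on compact sets, \eqref{eq:coercive} is at least $c(u^2+\|\nabla u\|^2)$. With \eqref{eq:Q}, this proves \eqref{eq:stab} for $L=a_2L_0$.
\end{proof}

We shall take for $m_i$ a conditional expectation of $z_i$. The term $L\cdot\omega$ will then vanish on average.

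\section{Estimation of UOT potentials}
We now turn to the statistical problem, in which the only restriction on the measures is that they admit a potential in a given class.

\begin{definition}[Minimax risk]
For $C\subset\Z_3$, let $\mathcal P(C)$ be the set of triples $(z_0,\mu,\nu)$ such that $z_0\in C$ is a UOT potential between the probability measures $\mu,\nu$ on $\Omega$. We set
\[
\mathfrak R_n(C)=\inf_{\hat z}\sup_{(z_0,\mu,\nu)\in\mathcal P(C)}\E\|\hat z-z_0\|^2_{L^2(\mu)}\,,
\]
where $\hat z$ ranges over all estimators built from the two samples.
\end{definition}

\subsection{Generic case}
Let $H(C,\|\cdot\|,t)$ be the logarithm of the covering number of $C$ at scale $t$.

\begin{assumption}\label{as:C}
The class $C$ is contained in $\Z_3$, and there are $P,\alpha,\gamma>0$ such that for $0<t\leq1$,
\[
H(C,L^\infty(B'),t)\leq Pt^{-\alpha}\,,\qquad H(C,W^{1,\infty}(B'),t)\leq Pt^{-\gamma}\,.
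\]
\end{assumption}

The class need not be convex, and we may replace it by its closure. By Lemma \ref{lem:basic}(iii), the first bound implies the second with exponent $3\alpha/2$. We therefore assume $\gamma\leq3\alpha/2$. Set
\[
\bar\gamma=\max(\alpha+2,\gamma)\,,\qquad\delta=n^{-1/\bar\gamma}\,,\qquad t_j=2^{-j}\delta^{2/3}\quad(j\geq0)\,.
\]
Choose a Borel partition $\mathcal A_0$ of $C$ into cells of $L^\infty(B')$ diameter at most $2\delta$. For $j\geq1$, obtain $\mathcal A_j$ by intersecting $\mathcal A_{j-1}$ with a partition into sets of $W^{1,\infty}(B')$ diameter at most $2t_j$. This can be done with
\begin{equation}\label{eq:card}
\log|\mathcal A_0|\lesssim\delta^{-\alpha}\leq n\delta^2\,,\qquad\log|\mathcal A_j|\lesssim\delta^{-\alpha}+t_j^{-\gamma}\,.
\end{equation}
By Lemma \ref{lem:basic}(iii), the cells of $\mathcal A_0$ have $W^{1,\infty}(B')$ diameter $O(t_0)$.

Consider now a \textit{random} element $(z,\mu,\nu)$ of $\mathcal P(C)$ with an arbitrary law. Let $\ell_j$ be the cell of $\mathcal A_j$ containing $z$. Conditionally on the triple, draw one observation $(X,Y)\sim\mu\otimes\nu$. With $\mathsf I$ the mutual information, define
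\begin{equation}\label{eq:eps}
h_j=\min\big(1,\mathsf I(\ell_j;(X,Y))\big)^{1/2}\,,\quad
\varepsilon=\delta+h_0+\sum_{j\geq0}t_jh_{j+1}+\Big(\sum_{j\geq0}t_j^2h_{j+1}\Big)^{1/2}.
\end{equation}
We shall show that $z$ is within $O(\varepsilon)$ of its mean. In words, if one more observation would teach us little about the cells, then the potential is already well determined.

Let $(z_i,\mu_i,\nu_i)$, $i=1,2$, be independent copies of the triple, and let $\mathcal F_j$ be generated by the cells of $z_1$ and $z_2$ in $\mathcal A_j$. For a Borel function $F$ of $(z_1,z_2,x)$, we denote by $\osc_jF(z_1,z_2,x)$ the supremum of $|F(\tilde z_1,\tilde z_2,x)-F(z_1,z_2,x)|$ over all $\tilde z_i$ in the same cell of $\mathcal A_j$ as $z_i$. For a possibly random measure $\sigma$, we write $\|F\|_\sigma^2=\E\langle F^2,\sigma\rangle$ and $\bar\sigma=\E\sigma$.

\begin{lemma}[Decoupling]\label{lem:dec}
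Let $\sigma$ be one of $\mu_1,\mu_2,\nu_1,\nu_2$. Let $U,F$ be Borel functions of $(z_1,z_2,x)$ such that, for $x\in\Omega$ and all $j\geq0$,
\begin{equation}\label{eq:control}
0\leq U\lesssim1\,,\quad\osc_jU\lesssim t_j\,,\quad|F|\lesssim U+\delta\,,\quad\osc_jF\lesssim t_j(U+\delta)+t_j^2\,.
\end{equation}
Then $\|U\|_\sigma+\varepsilon\asymp\|U\|_{\bar\sigma}+\varepsilon$ and $|\E\langle F,\sigma-\bar\sigma\rangle|\lesssim\varepsilon(\|U\|_\sigma+\varepsilon)$.
\end{lemma}
\begin{proof}
Let $\sigma_j=\E[\sigma|\mathcal F_j]$. As the two copies are independent, $\sigma_j$ is distributed as the conditional law of $X$, or of $Y$, given $\ell_j$. The squared Hellinger distance is at most $2$ and at most the Kullback-Leibler divergence, so $\E\int(\sqrt{\mathrm d\sigma_j}-\sqrt{\mathrm d\bar\sigma})^2\leq2h_j^2$. For a bounded $\mathcal F_j$-measurable function $f$, Cauchy-Schwarz gives
\[
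|\E\langle f,\sigma-\bar\sigma\rangle|=|\E\langle f,\sigma_j-\bar\sigma\rangle|\leq2h_j\|f\|_{\sigma_j+\bar\sigma}=2h_j\|f\|_{\sigma+\bar\sigma}\,.
\]
Let $f_j(x)=\E[F(z_1,z_2,x)|\mathcal F_j]$. Since $|F-f_j|\leq\osc_jF$, the series $F=f_0+\sum_j(f_{j+1}-f_j)$ converges uniformly. Moreover $|f_0|\lesssim U+\delta$, because $t_0^2\leq\delta$, and $|f_{j+1}-f_j|\lesssim t_j(U+\delta)+t_j^2$. Applying the last display term by term, we obtain
\[
|\E\langle F,\sigma-\bar\sigma\rangle|\lesssim\varepsilon\big(\|U\|_\sigma+\|U\|_{\bar\sigma}+\varepsilon\big)\,.
\]
The choice $F=U^2$ satisfies \eqref{eq:control}, and for it the left-hand side is $|\|U\|_\sigma^2-\|U\|^2_{\bar\sigma}|$. This proves the first claim, and the second follows.
\end{proof}

We use the loss
\[
\mathcal L(\hat z;z,\mu)=\big\langle|\hat z-z|^2+\|\nabla\hat z-\nabla z\|^4,\mu\big\rangle\,,
\]
which is convex in $\hat z$. Its second term will serve to control the conjugate.

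\begin{proposition}\label{prop:post}
There is a constant $\delta_0>0$ such that, if $\delta\leq\delta_0$, every random element $(z,\mu,\nu)$ of $\mathcal P(C)$ satisfies $\E\,\mathcal L(\E z;z,\mu)\lesssim\varepsilon^2$.
\end{proposition}
\begin{proof}
Let $m_i=\E[z_i|\mathcal F_0]$. It is an average over the cell of $z_i$ in $\mathcal A_0$, so $m_i\in\Z_3$ and $|z_i-m_i|\leq2\delta$ on $B'$. We use the notation of Proposition \ref{prop:stab}.

\paragraph{Oscillations} Let $z_1,z_2$ move in their cells of $\mathcal A_j$. Then $m_1,m_2,u,G,A$ do not change, while $z_i$, $\nabla z_i$ and $V$ change by $O(t_j)$ on $B'$. At a fixed $x\in B$, the quantities $N$, $w_i$ and $W_i$ therefore change by $O(t_j)$. Since $F_i=G(w_i)W_i$ and $\nabla^2G$ is bounded, \eqref{eq:size} shows that $(U,F)=(N,F_i)$ satisfies \eqref{eq:control}.

At a fixed $y\in\Omega$, the point $S(y)$ changes by $O(t_j)$. We have $S(y)=w_i$ for $x=\nabla z_i^*(y)\in B$, and this $x$ changes by $O(t_j)$ by Lemma \ref{lem:basic}(ii). As $N$ is Lipschitz, \eqref{eq:size} shows that $(U,F)=(N\circ\nabla z_i^*,\Phi)$ satisfies \eqref{eq:control} as well. By \eqref{eq:opt} and Lemma \ref{lem:dec},
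\begin{equation}\label{eq:norms}
\|N\circ\nabla z_i^*\|_{\nu_i}\lesssim\|N\|_{\mu_i}\lesssim\|N\|_{\bar\mu}+\varepsilon\,.
\end{equation}

\paragraph{Comparison of the two draws} By \eqref{eq:tested},
\[
\langle F_i,\bar\mu\rangle=\langle F_i,\bar\mu-\mu_i\rangle+\langle\Phi,\nu_i-\bar\nu\rangle+\langle\Phi,\bar\nu\rangle\,.
\]
The last term does not depend on $i$. Hence Lemma \ref{lem:dec} and \eqref{eq:norms} give
\[
\E\langle F_1-F_2,\bar\mu\rangle\lesssim\varepsilon(\|N\|_{\bar\mu}+\varepsilon)\,.
\]
On the other hand, $\bar\mu$ is deterministic, $L$ is $\mathcal F_0$-measurable and $\E[\omega|\mathcal F_0]=0$. Thus \eqref{eq:stab} gives
\begin{equation}\label{eq:integrated}
\E\langle F_1-F_2,\bar\mu\rangle\geq(c-c'\delta^{1/3})\|N\|_{\bar\mu}^2-c'\delta\|N\|_{\bar\mu}-c'\delta^2\,.
\end{equation}
For $\delta$ small, we conclude that $\|N\|_{\bar\mu}\lesssim\varepsilon$, and then $\|N\|_{\mu_1}\lesssim\varepsilon$ by \eqref{eq:norms}.

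\paragraph{Final upper bound} The function $m_2$ has mean $\E z$ and is independent of $(z_1,\mu_1)$. On $\Omega$ we have $|m_2-z_1|\leq N+2\delta$ and $\|\nabla m_2-\nabla z_1\|\lesssim N+\delta^{2/3}$. By Jensen's inequality and the boundedness of $N$,
\[
\E\,\mathcal L(\E z;z_1,\mu_1)\leq\E\,\mathcal L(m_2;z_1,\mu_1)\lesssim\|N\|_{\mu_1}^2+\delta^2\lesssim\varepsilon^2\,.\qedhere
\]
\end{proof}

It remains to apply this bound to posterior distributions.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:phi} and \ref{as:C}, for every $n\geq1$ there is an estimator $\hat z$ with values in $\Z_3$ such that
\[
\sup_{(z_0,\mu,\nu)\in\mathcal P(C)}\E\Big[\|\hat z-z_0\|^2_{L^2(\mu)}+\|\hat z^*-z_0^*\|^2_{L^2(\nu)}\Big]\lesssim n^{-\frac{2}{2+\alpha}}+n^{-\frac2\gamma}\,.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:basic}(i), $(\hat z^*-z_0^*)\circ\nabla z_0=z_0-\hat z+O(\|\nabla\hat z-\nabla z_0\|^2)$. In view of \eqref{eq:opt}, it suffices to find $\hat z$ with $\sup\E\,\mathcal L(\hat z;z_0,\mu)\lesssim\delta^2$. The loss is bounded, so we may assume $\delta\leq\delta_0$.

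\paragraph{Entropy sums} Let $\xi_j=\min(1,n^{-1}\log|\mathcal A_j|)^{1/2}$. We claim that
\begin{equation}\label{eq:sums}
\xi_0\lesssim\delta\,,\qquad\sum_{j\geq0}t_j\xi_{j+1}\lesssim\delta\,,\qquad\sum_{j\geq0}t_j^2\xi_{j+1}\lesssim\delta^2\,.
\end{equation}
The first bound is in \eqref{eq:card}, which also gives $\xi_{j+1}\lesssim\delta+\min(1,(\delta/t_j)^{\bar\gamma/2})$. Split the sums at $t_j=\delta$. We get the second bound because $\bar\gamma>2$, and the third when $\bar\gamma>4$. If $\bar\gamma\leq4$, then $\alpha\leq2$ and $t_j^{-\gamma}\leq t_j^{-3\alpha/2}\leq2^{3j}\delta^{-\alpha}$. In this case $\xi_{j+1}\lesssim2^{3j/2}\delta$, and the third sum is $O(\delta^{7/3})$.

\paragraph{Bound on the Bayes risk} Let $(z,\mu,\nu)$ follow any Borel prior on $\mathcal P(C)$, and let $O_k=(X_k,Y_k)$. By the chain rule,
\[
\sum_{k=0}^{n-1}\mathsf I(\ell_j;O_{k+1}|O_1,\dots,O_k)=\mathsf I(\ell_j;O_1,\dots,O_n)\leq\log|\mathcal A_j|\,.
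\]
Draw $k$ uniformly in $\{0,\dots,n-1\}$ and apply Proposition \ref{prop:post} to the posterior given $O_1,\dots,O_k$. The quantities \eqref{eq:eps} become random, and the last display gives $\E h_j^2\leq\xi_j^2$. Minkowski's inequality and \eqref{eq:sums} give $\E\varepsilon^2\lesssim\delta^2$. By convexity of $\mathcal L$, the estimator
\[
\frac1n\sum_{k=0}^{n-1}\E[z|O_1,\dots,O_k]
\]
has Bayes risk $O(\delta^2)$, uniformly over the prior.

\paragraph{Minimax argument} Consider the convex set of continuous maps from $\Omega^{2n}$ to $\Z_3$. By Lusin's theorem and Dugundji's extension theorem, the estimator above agrees with such a map outside an event of arbitrarily small probability. Hence, for every prior, the infimum of the Bayes risk over continuous estimators is $O(\delta^2)$.

Equip measures with the weak topology. Since \eqref{eq:opt} passes to the limit, $\mathcal P(C)$ is a compact metrizable space, on which the risk of a continuous estimator is continuous. The Bayes risk is thus affine and continuous on the compact convex set of priors, and it is convex in the estimator. Under these conditions the minimax theorem of \citet{fan} allows us to exchange the supremum over priors and the infimum over estimators, which concludes the proof.
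\end{proof}

The localized rate $n^{-2/(2+\alpha)}$ thus holds whenever $\gamma\leq\alpha+2$, and in particular for all $\alpha\leq4$. For every $\alpha>2$, the exponent is at least $\min(\frac{2}{2+\alpha},\frac{4}{3\alpha})>\frac1\alpha$. In the balanced case, a Poincar\'e inequality can replace the convexity of the entropy.

\begin{corollary}\label{cor:balanced}
Let $C$ satisfy Assumption \ref{as:C}. Let $\mathcal M$ be a weakly closed convex set of probability measures on $\Omega$ such that $\Var_\mu(f)\leq P'\langle\|\nabla f\|^2,\mu\rangle$ for all $\mu\in\mathcal M$ and all continuously differentiable $f$. There is an estimator $\hat z$ such that, whenever $z_0\in C$, $\mu\in\mathcal M$ and $\nu=(\nabla z_0)_\#\mu$ is supported in $\Omega$,
\[
\E\Var_\mu(\hat z-z_0)\lesssim n^{-\frac2{2+\alpha}}+n^{-\frac2\gamma}\,,
\]
with a constant that also depends on $P'$.
\end{corollary}
\begin{proof}
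Repeat the argument with $\psi\equiv1$ and with the convex loss $\Var_\mu(\hat z-z)$. Subtract the $\mathcal F_0$-measurable constant $\langle u,\bar\mu\rangle$ from both $u$ and $G$, which preserves \eqref{eq:G}. The only change is that $(a_1-a_2)u$ vanishes in \eqref{eq:coercive}, so the term $cN^2$ in \eqref{eq:stab} becomes $c(\|\nabla u\|^2+\|A\omega\|^2)$. Since $\bar\mu\in\mathcal M$ and $u$ is now centered, the Poincar\'e inequality restores \eqref{eq:integrated}.
\end{proof}

For example, $\mathcal M$ can be the set of measures whose density on $\Omega$ lies between two fixed positive constants.

\subsection{H\"older case}
We now take $C=\Z_s$ with $s\geq3$ and show that both terms of Theorem \ref{thm:upper} are needed. For the second one, we place the measures on thin parallel tubes, along which the problem is one-dimensional. The potential is sensitive to the mean of the inverse density, which we call the resistance. The samples only see low order moments of the density.

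Throughout, $n$ is large enough, $\tO(\cdot)$ hides a fixed power of $\log n$, and
\[
h=\frac1{\lceil n^{1/d}\rceil}\,,\qquad K=\lceil\log n\rceil\,,\qquad\tau=\frac1{500K^2}\,.
\]
Fix a smooth function $\beta$ with compact support in $(0,1)$, such that $|\beta|\leq1$, $\int\beta=0$ and $\beta=-1$ on an interval of length $1/4$. For $0\leq\theta\leq1-\tau$, define the resistance
\[
R(\theta)=\int_0^1\frac{\ud t}{1+\theta\beta(t)}\,,\qquad\text{so that}\quad\max\Big(1,\frac1{4(1-\theta)}\Big)\leq R(\theta)\leq\frac1{1-\theta}\,.
\]

\begin{lemma}\label{lem:moments}
There are probability measures $\mathsf P_-,\mathsf P_+$ on $[0,1-\tau]$ with the same moments up to order $K$, such that $R_\pm=\langle R,\mathsf P_\pm\rangle$ belong to $[1,2]$ and $R_+-R_-\geq2\tau$.
\end{lemma}
\begin{proof}
Suppose that a polynomial of degree at most $K$ is uniformly within $1$ of $R$ on $[0,1-\tau]$. It is bounded by $2/\tau$, so its derivative is bounded by $8K^2/\tau$, by Markov's inequality for polynomials. Then
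\[
62K^2<\frac1{8\tau}\leq R(1-\tau)-R(1-8\tau)\leq2+56K^2\,,
\]
which is impossible. By the Hahn-Banach theorem, some signed measure of total variation $2$ annihilates these polynomials and integrates $R$ to at least $2$. Its positive and negative parts $\tilde{\mathsf P}_\pm$ are probability measures. Let $\mathsf P_\pm$ be the sum of $\tau\tilde{\mathsf P}_\pm$ and of an atom of mass $1-\tau$ at $0$. The claim follows since $R(0)=1$ and $1\leq R\leq1/\tau$.
\end{proof}

Given $0<\eta\leq h^2$ and a sequence $\theta=(\theta_i)_{0\leq i<1/h}$ in $[0,1-\tau]$, define two probability densities on $[0,1]$ by
\begin{equation}\label{eq:tube}
r(t)=1+\sum_i\theta_i\,\beta(t/h-i)\,,\qquad p(t)=r(t)+\eta\cos(\pi t)\,.
\end{equation}
For $\rho\in[1,2]$, let $\Sigma_k=\sum_{i<k}(R(\theta_i)-\rho)$. We say that $\theta$ is \textit{$\rho$-regular} if $|\Sigma_k|\leq\tau^{-4}$ for all $k\leq1/h$. We also set $\kappa=2\psi'(0)$ and
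\[
w(f,v)=\frac{\psi(f)}{\psi(-f-v^2/2)}\,,\qquad\bar f_\rho(t)=-\frac{\cos(\pi t)}{\kappa+\pi^2/\rho}\,.
\]
Near the origin, $w(f,v)=1+\kappa f+O(f^2+v^2)$. If $z=q+f$, then $(z^*-q)\circ\nabla z=-f-\|\nabla f\|^2/2$, so \eqref{eq:opt} reads
\begin{equation}\label{eq:optw}
(\mathrm{id}+\nabla f)_\#\big(w(f,\|\nabla f\|)\,\mu\big)=\nu\,.
\end{equation}

\begin{lemma}[Homogenization in a tube]\label{lem:tube}
If $\theta$ is $\rho$-regular, there is a smooth $f:\R\to\R$ such that $t\mapsto t+f'(t)$ pushes the density $w(f,f')p$ on $[0,1]$ to the density $r$ on $[0,1]$, and
\begin{equation}\label{eq:corrector}
\|(f-\eta\bar f_\rho)^{(k)}\|_{\infty}=\tO(\eta h^{1-k})\,,\qquad0\leq k\leq\lceil s\rceil\,,
\end{equation}
uniformly in $\theta$, $\rho$ and $\eta\leq h^2$.
\end{lemma}
\begin{proof}
Extend $r$ and $p$ to smooth, even, $2$-periodic functions. Let $v(t,g)$ be the solution of $\int_t^{t+v}r=g$. As $r\geq\tau$ and $|r'|\lesssim1/h$, we have $|v|\leq|g|/\tau$ and $v=g/r(t)+\tO(g^2/h)$. Consider the system
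\begin{equation}\label{eq:ode}
f'=v(t,g)\,,\qquad g'=\big(w(f,v(t,g))-1\big)p+\eta\cos(\pi t)\,.
\end{equation}
The second equation says that $g'=w(f,f')p-r$. A solution with $g(0)=g(1)=0$ thus satisfies $f'(0)=f'(1)=0$ and $\int_0^{t+f'(t)}r=\int_0^tw(f,f')p$, which is the required transport property.

\paragraph{Existence} For $|\sigma|\leq1$, solve \eqref{eq:ode} from $f(0)=\eta(\bar f_\rho(0)+\sigma)$ and $g(0)=0$. We compare $(f,g)/\eta$ with
\[
\bar f=\bar f_\rho+\sigma\cosh(\sqrt{\kappa\rho}\,t)\,,\qquad\bar g=\bar f'/\rho\,.
\]
This pair has the same initial data, and it satisfies $\bar g'=\kappa\bar f+\cos(\pi t)$ and $\bar g(1)=\sigma\sqrt{\kappa/\rho}\,\sinh\sqrt{\kappa\rho}$. Let $e_1=f/\eta-\bar f$ and $e_2=g/\eta-\bar g$. As long as $|e_1|+|e_2|\leq1$, the bound $\eta\leq h^2$ gives
\[
e_1'=\frac{e_2}r+\Big(\frac1r-\rho\Big)\bar g+\tO(h)\,,\qquad e_2'=\kappa re_1+\kappa(r-1)\bar f+\tO(h)\,.
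\]
For $t\in[0,1]$, regularity gives $\int_0^t(1/r-\rho)=\tO(h)$, and $\int\beta=0$ gives $|\int_0^t(r-1)|\leq h$. After an integration by parts, the middle terms above have integrals $\tO(h)$ over $[0,t]$. Since $\int_0^1(1/r+\kappa r)\leq3+\kappa$, Gronwall's lemma yields $|e_1|+|e_2|=\tO(h)$. In particular the solution exists on $[0,1]$, and $g(1)/\eta=\bar g(1)+\tO(h)$.

By the intermediate value theorem, $g(1)=0$ for some $\sigma=\tO(h)$. System \eqref{eq:ode} is invariant under reflecting $t$ about $0$ or $1$ and changing the sign of $g$. This solution therefore extends to a smooth $2$-periodic one with $f$ even, and \eqref{eq:corrector} holds for $k=0$.

\paragraph{Derivatives} Put $\xi=t/h$. We have $v(t,g)=h\tilde v(\xi,g/h)$, where $\tilde v$ is defined like $v$ from the function $\xi\mapsto r(h\xi)$. This function is at least $\tau$ and has bounded derivatives. Hence the derivatives of $\tilde v$ of any fixed positive order are $\tO(1)$, and $\tilde v(\xi,0)=0$. The vector $U(\xi)=(f,g/h)(h\xi)$ is $O(\eta/h)$ and solves
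\[
\dot U=\Psi(\xi,U)+(0,\eta\cos(\pi h\xi))\,,
\]
where $\Psi(\xi,0)=0$ and the derivatives of $\Psi$ of any fixed order are $\tO(1)$ for $\|U\|\leq1$. Each term of the $k$-th derivative of $\Psi(\xi,U(\xi))$ either equals $\partial_\xi^k\Psi(\xi,U)=\tO(\|U\|)$ or contains a derivative of $U$ as a factor. By induction, the derivatives of $U$ are $\tO(\eta/h)$, and for the same reason so are $\tilde v(\xi,U_2(\xi))$ and its derivatives. Since $\dot U_1=h^2\tilde v(\xi,U_2)$, we get $U_1^{(k)}=\tO(\eta h)$ for $k\geq1$. Thus $f^{(k)}=\tO(\eta h^{1-k})$, which gives \eqref{eq:corrector}.
\end{proof}

The precision $\eta h$ in \eqref{eq:corrector} is what allows neighboring tubes to be glued into one smooth potential. Independent parameters $\theta_i$ would fluctuate too much for this. We shall instead draw them sequentially, switching between $\mathsf P_-$ and $\mathsf P_+$ to keep the resistance on target. The switches leave the low order moments unchanged.

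\begin{proposition}\label{prop:lower}
Under Assumption \ref{as:phi}, for $s\geq3$ there is a constant $\Lambda$ such that, for $n$ large enough,
\[
\mathfrak R_n(\Z_s)\gtrsim n^{-\frac{2s}{2s+d}}+n^{-\frac{2(s-1)}d}(\log n)^{-\Lambda}\,.
\]
The bound still holds if $\mu$ and $\nu$ are required to have densities bounded by $2^{d+1}$.
\end{proposition}
\begin{proof}
The \textit{core} of a cube $Q$ is the concentric cube with half its side. We denote by $\chi_Q$ a smooth cutoff equal to $1$ near the core and supported in the interior of $Q$, obtained by rescaling a fixed function. We start with the second term.

\paragraph{Construction of the measures} Write $x=(x_1,x')$ and divide $[0,1]^{d-1}$ into cubes $Q$ of side $h$. The tubes are the sets $[0,1]\times\mathrm{core}(Q)$, with a single tube if $d=1$. Let $\mu_\circ$ be the uniform probability measure on their union. Give each tube its own sequence $\theta^Q$, and let $p_Q,r_Q$ be as in \eqref{eq:tube}. On this tube, set
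\[
\mu=p_Q(x_1)\,\mu_\circ\,,\qquad\nu=r_Q(x_1)\,\mu_\circ\,.
\]
These are probability measures with densities at most $2^{d+1}$, and $\mu\geq\frac\tau2\mu_\circ$. If all the sequences are $\rho$-regular, take $f_Q$ from Lemma \ref{lem:tube} and put
\[
z_0(x)=q(x)+\eta\bar f_\rho(x_1)+\sum_Q\chi_Q(x')\,(f_Q-\eta\bar f_\rho)(x_1)\,.
\]
By \eqref{eq:corrector}, the derivatives of order $k\leq\lceil s\rceil$ of the sum are $\tO(\eta h^{1-k})$. Hence $\|z_0-q\|_{\mathcal H^s}=\tO(\eta h^{1-s})$. We choose $\eta=h^{s-1}(\log n)^{-\Lambda'}$ with $\Lambda'$ large, so that $z_0\in\Z_s$. Note that $\eta\leq h^2$ because $s\geq3$. Near each tube $z_0=q+f_Q(x_1)$, so \eqref{eq:optw} holds and $(z_0,\mu,\nu)\in\mathcal P(\Z_s)$.

\paragraph{Two priors} Let $\rho_0=R_-+\tau/2$ and $\rho_1=R_-+3\tau/2$. For $\rho\in\{\rho_0,\rho_1\}$, generate the tubes independently as follows. Given $\theta_0,\dots,\theta_{k-1}$, draw $\theta_k$ from $\mathsf P_-$ if $\Sigma_k\geq0$, and from $\mathsf P_+$ otherwise. The increments of $\Sigma$ are bounded by $1/\tau$ and lie in an interval of length $1/\tau$. Their conditional mean is at most $-\tau/2$ in the first case and at least $\tau/2$ in the second.

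Suppose that $\Sigma_k>\tau^{-4}$, and let $l<k$ be the last index with $\Sigma_l\leq0$. Then $\Sigma_{l+1}\leq1/\tau$, and the next $m=k-l-1$ increments have conditional mean at most $-\tau/2$. Once centered, their sum is at least $(\tau^{-4}+m\tau)/2\geq(m\tau^{-3})^{1/2}$. For fixed $l$ and $k$, this has probability at most $e^{-2/\tau}$ by the Azuma-Hoeffding inequality. The case $\Sigma_k<-\tau^{-4}$ is symmetric. Thus all the sequences are $\rho$-regular, except with probability at most $2h^{-d-1}e^{-2/\tau}=o(1)$.

\paragraph{The priors cannot be distinguished} Consider a monomial of degree at most $K$ in each variable $\theta_i^Q$. Integrate the variables of each tube from the last to the first. Since $\mathsf P_-$ and $\mathsf P_+$ have the same moments, the expectation does not depend on $\rho$.

Cut the tubes into $h^{-d}$ boxes, one for each variable. On a box, the densities of $\mu$ and $\nu$ are affine in the corresponding variable and do not depend on the others. The two mixture densities of the sample therefore coincide wherever no box contains more than $K$ of the $2n$ points. Each box has mass at most $2h^d\leq2/n$, so the opposite event has probability at most
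\[
h^{-d}\binom{2n}{K+1}\Big(\frac2n\Big)^{K+1}\leq\frac{2^d\,n\,4^{K+1}}{(K+1)!}=o(1)\,.
\]
The two mixtures are thus at total variation distance $o(1)$. This remains true after conditioning each prior on regularity, which gives two priors on $\mathcal P(\Z_s)$.

Under the prior indexed by $\rho$, the potential $z_0$ is uniformly within $\tO(\eta h)=o(\eta\tau)$ of $q+\eta\bar f_\rho(x_1)$. These two centers are at distance at least $c\eta\tau$ in $L^2(\mu_\circ)$. Given an estimator $\hat z$, the test that selects the nearest center fails with probability at least $1/2-o(1)$ under one of the priors. When it fails, $\|\hat z-z_0\|_{L^2(\mu_\circ)}\gtrsim\eta\tau$. Since $\mu\geq\frac\tau2\mu_\circ$, we obtain $\mathfrak R_n(\Z_s)\gtrsim\eta^2\tau^3$, which is the second term.

\paragraph{First term} Divide $\Omega$ into an even number of cubes of side $\ell\asymp n^{-1/(2s+d)}$, with $n\ell^{2s+d}\leq1$, and group them in pairs. Let $\mu$ be uniform on the union of the cores. Choose signs $\sigma_Q=\pm1$, opposite within each pair, and let $\nu=(1+c\ell^s\sigma_Q)\mu$ on $Q$, with $c$ small. Let $f_Q$ be the number near $0$ such that $w(f_Q,0)=1+c\ell^s\sigma_Q$. It has the sign of $\sigma_Q$, and $|f_Q|\asymp c\ell^s$.

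The function $z_0=q+\sum_Qf_Q\chi_Q$ belongs to $\Z_s$. Its gradient is the identity on the cores, so \eqref{eq:optw} holds. Flipping the signs of one pair changes $z_0$ by an amount $\asymp c\ell^s$ on its two cores. The Kullback-Leibler divergence between the corresponding laws of the sample is $O(c^2n\ell^{2s+d})=O(c^2)$. Assouad's lemma \citep[Section 2.7.2]{tsybakov} gives $\mathfrak R_n(\Z_s)\gtrsim\ell^{2s}$.
\end{proof}

The upper and lower bounds now match.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $d\geq1$, $s\geq3$, and let Assumption \ref{as:phi} hold. There is a constant $\Lambda$ such that, for $n$ large enough,
\[
\begin{cases}
\mathfrak R_n(\Z_s)\asymp n^{-\frac{2s}{2s+d}}&\text{if }d\leq2s(s-1)\,,\\[4pt]
n^{-\frac{2(s-1)}d}(\log n)^{-\Lambda}\lesssim\mathfrak R_n(\Z_s)\lesssim n^{-\frac{2(s-1)}d}&\text{if }d>2s(s-1)\,.
\end{cases}
\]
\end{theorem}
\begin{proof}
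A bounded set of $\beta$-H\"older functions on $B'$ has metric entropy $O(t^{-d/\beta})$ in sup norm, for any $\beta>0$ \citep[Theorem 2.7.1]{vdv}. Applied to the potentials and to their gradients, this gives Assumption \ref{as:C} with $\alpha=d/s$ and $\gamma=d/(s-1)$. We conclude by Theorem \ref{thm:upper} and Proposition \ref{prop:lower}, noting that $\frac{2s}{2s+d}\leq\frac{2(s-1)}d$ exactly when $d\leq2s(s-1)$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$(d,s)$&$(12,3)$&$(12,4)$&$(100,3)$&$(100,8)$\\
\midrule
Semi-dual bound, $s/d$&0.250&0.333&0.030&0.080\\
Map rate, $2(s-1)/(2s-4+d)$&0.286&0.375&0.039&0.125\\
Theorem \ref{thm:minimax}&0.333&0.400&0.040&0.138\\
\bottomrule
\end{tabular}
\caption{Exponent of $1/n$ in the bound of \citet{vv22}, in the map rate of \citet{hutter}, and in the minimax rate for the UOT potential.}
\label{tab}
\end{table}

Since $\psi$ is locally bi-Lipschitz, the same rates hold for the weight $a_{z_0}$ that UOT gives to the points of $\mu$. Table \ref{tab} compares the exponents. For $d<2s$, Theorem \ref{thm:minimax} shows that the rate of \citet{vv22} cannot be improved over $\mathcal P(\Z_s)$, although it is slower than the map rate of \citet{hutter}, which requires a density bounded below. For $d>2s$ the order is reversed. The potential can then be estimated between arbitrary measures strictly faster than the map can between regular ones. By Corollary \ref{cor:balanced}, balanced potentials share this gain when the source density is bounded above and below, but we do not claim that the rate is optimal there. The range $2<s<3$, the logarithmic factor for $d>2s(s-1)$, and the existence of an efficient algorithm attaining \eqref{eq:rate} are not settled here.

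\begin{thebibliography}{99}
\small
\bibitem[Asadi et al.(2018)]{asadi} A. Asadi, E. Abbe and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \textit{NeurIPS}, 2018.
\bibitem[Bensoussan et al.(1978)]{blp} A. Bensoussan, J.-L. Lions and G. Papanicolaou. \textit{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
\bibitem[Birg\'e and Massart(1993)]{birge} L. Birg\'e and P. Massart. Rates of convergence for minimum contrast estimators. \textit{Probab. Theory Related Fields}, 97, 1993.
\bibitem[Brenier(1991)]{brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \textit{Comm. Pure Appl. Math.}, 44, 1991.
\bibitem[Bubeck et al.(2015)]{bubeck} S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \textit{COLT}, 2015.
\bibitem[Chizat et al.(2018)]{chizat} L. Chizat, G. Peyr\'e, B. Schmitzer and F.-X. Vialard. Unbalanced optimal transport: dynamic and Kantorovich formulations. \textit{J. Funct. Anal.}, 274, 2018.
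\bibitem[Divol et al.(2022)]{divol} V. Divol, J. Niles-Weed and A.-A. Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.
\bibitem[Fan(1953)]{fan} K. Fan. Minimax theorems. \textit{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem[Gonz\'alez-Sanz et al.(2026)]{gms} A. Gonz\'alez-Sanz, G. Mordant and S. Sheng. Empirical optimal transport potentials: fast rates and a functional central limit theorem. arXiv:2608.00649, 2026.
\bibitem[H\"utter and Rigollet(2021)]{hutter} J.-C. H\"utter and P. Rigollet. Minimax estimation of smooth optimal transport maps. \textit{Ann. Statist.}, 49, 2021.
\bibitem[Lepski et al.(1999)]{lepski} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \textit{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Liero et al.(2018)]{liero} M. Liero, A. Mielke and G. Savar\'e. Optimal entropy-transport problems and a new Hellinger-Kantorovich distance between positive measures. \textit{Invent. Math.}, 211, 2018.
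\bibitem[Niles-Weed and Rigollet(2022)]{nwr} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \textit{Bernoulli}, 28, 2022.
\bibitem[Ponnoprat et al.(2026)]{ponnoprat} D. Ponnoprat, N. Isobe and M. Imaizumi. Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705, 2026.
\bibitem[Russo and Van Roy(2016)]{russo} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \textit{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[Tsybakov(2009)]{tsybakov} A. Tsybakov. \textit{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vacher and Vialard(2022)]{vv22} A. Vacher and F.-X. Vialard. Stability and upper bounds for statistical estimation of unbalanced transport potentials. arXiv:2203.09143, 2022.
\bibitem[Vacher and Vialard(2023)]{vv23} A. Vacher and F.-X. Vialard. Semi-dual unbalanced quadratic optimal transport: fast statistical rates and convergent algorithm. \textit{ICML}, PMLR 202, 2023.
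\bibitem[van der Vaart and Wellner(1996)]{vdv} A. van der Vaart and J. Wellner. \textit{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Yang and Barron(1999)]{yang} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \textit{Ann. Statist.}, 27, 1999.
\end{thebibliography}

\end{document}
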